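\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\Ag}{\mathcal A}
\newcommand{\Gr}{\mathcal G}
\newcommand{\Ch}{\mathcal H}
\newcommand{\Fr}{\mathcal F}
\newcommand{\La}{\mathcal L}
\newcommand{\LC}{\La_{\mathbf C}}
\newcommand{\LD}{\La_{\mathbf D}}
\newcommand{\LPC}{\La_{\mathbf{PC}}}
\newcommand{\bK}{\mathbf K}
\newcommand{\bD}{\mathbf D}
\newcommand{\bC}{\mathbf C}
\newcommand{\bE}{\mathbf E}
\newcommand{\hK}{\hat{\mathbf K}}
\newcommand{\hD}{\hat{\mathbf D}}
\newcommand{\hC}{\hat{\mathbf C}}
\newcommand{\hE}{\hat{\mathbf E}}
\newcommand{\ext}{\mathrm{ext}}
\newcommand{\Ball}{\mathrm{Ball}}
\newcommand{\res}{{\restriction}}
\newcommand{\ite}[3]{#1\,?\,#2:#3}

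\title{Uniform Interpolation beyond Propositional Common Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unrestricted common knowledge destroys uniform interpolation, and the known remedy is to allow common knowledge of propositional formulas only. This paper studies how far that restriction can be relaxed. A \emph{fragment} contains all formulas without common knowledge and is closed under Boolean connectives and propositional substitution. Its interpolants must preserve consequences in the full language. For $\mathsf{S5}$ with $n\ge2$ agents we classify the fragments with uniform interpolation. There are exactly $2n+3$ if distributed knowledge is available for the set of all agents, and exactly $n+2$ without distributed knowledge. The maximal ones allow common knowledge about the knowledge of one fixed agent, together with that distributed knowledge when it is available. If all groups have distributed knowledge, there are seven such fragments for two agents and, contrary to a recent claim, none for three or more. Over $\mathsf T$, the propositional restriction is optimal among the substitution-closed restrictions on the argument of common knowledge that forbid nesting. Over $\mathsf K$ and $\mathsf D$, it can be relaxed to formulas whose atoms all occur at the same modal depth.
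\end{abstract}

\section{Introduction}
Uniform interpolation says that whatever a formula implies about part of its vocabulary is summed up by one formula over that part. It allows a knowledge base to forget an atom without leaving its language. Epistemic logics lose this property when common knowledge is added, and several of them regain it when $\bC\gamma$ is allowed only for propositional $\gamma$. This restriction is severe. It excludes $\bC(\bK_1p\lor\bK_1\neg p)$, the common knowledge that agent 1 knows whether $p$. We ask which larger languages keep the property.

The modern study of uniform interpolation begins with Pitts \cite{Pit}. Ghilardi and Zawadowski \cite{GZ} and Visser \cite{Vis} connected it with quantification up to bisimulation. D'Agostino and Hollenberg \cite{DH} proved it for the $\mu$-calculus, whereas Studer \cite{Stu} showed that common knowledge logic lacks even the Beth property. For distributed knowledge without common knowledge, Su \cite{Su} proved uniform interpolation for atoms and agents over $\mathsf K$, $\mathsf D$ and $\mathsf T$, and Murai, Liu and Sano \cite{MLS} gave a sequent-calculus proof of Craig interpolation over $\mathsf{K45}$, $\mathsf{KD45}$ and $\mathsf{S5}$. Our question has precedents on words. Margolis and Pin \cite{MP} showed that three applications of the power operator, an algebraic form of forgetting, turn every noncommutative variety of finite monoids into the variety of all finite monoids. Gheerbrant and ten Cate \cite{GtC} determined which sets of standard temporal operators have Craig interpolation.

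The closest work is that of Fang, Liu and van Ditmarsch \cite{FLD}, who obtained uniform interpolation with propositional common knowledge, and that of Wang and Fang \cite{WF}, who added distributed knowledge. Both construct interpolants by eliminating literals from canonical formulas, and our positive results use the same idea. Our main task is the converse: we start from an arbitrary formula and show what a language must contain if it contains that formula and has uniform interpolation. We consider \emph{fragments}, which contain all $\bC$-free formulas and are closed under Boolean connectives and propositional substitution. Interpolants must preserve consequences in the full language, as those of \cite{FLD,WF} are designed to do. For $n\ge2$ agents, the contributions are the following.
\begin{itemize}
\item We classify all fragments with uniform interpolation over $\mathsf{S5}$, in the language with individual knowledge $\bK_i$, distributed knowledge $\bD_\Ag$ of all agents, and $\bC$. Apart from the $\bC$-free fragment, they arise by allowing under $\bC$ no modality, only $\bD_\Ag$, only one fixed $\bK_i$, or both of these. This gives $2n+3$ fragments, and $n+2$ in the language without $\bD_\Ag$ (Theorem~\ref{thm:main}).
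\item For two agents, this is the language of \cite{WF}. For three or more agents, with distributed knowledge of all groups, no fragment has the property over $\mathsf{S5}$ (Proposition~\ref{prop:three}). Hence the $\mathsf{S5}$ theorems of \cite{WF} need the hypothesis $n\le2$. We do not use those theorems.
\item Over $\mathsf T$, the result of \cite{WF} cannot be improved by admitting a larger substitution-closed set of $\bC$-free formulas under $\bC$ (Theorem~\ref{thm:T}).
\item Over $\mathsf K$ and $\mathsf D$, it can be improved to formulas of uniform modal depth (Theorem~\ref{thm:KD}). The idea here is that of the stratified concept names of Lutz and Wolter \cite[Example 11]{LW}.
\end{itemize}

The negative results share one method. Interpolation lets us say that a partial valuation extends to a model of a given formula. A minimal finite obstruction to extension then lets us say that two sets of worlds are adjacent. If adjacency can be followed for arbitrarily long distances, one more interpolant separates connected sets from widely disconnected ones, which the language cannot do.

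Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:methods} develops the common tools. Section~\ref{sec:KDT} treats $\mathsf K$, $\mathsf D$ and $\mathsf T$, Section~\ref{sec:S5} treats $\mathsf{S5}$, and Section~\ref{sec:concl} concludes. Three routine proofs are deferred to the appendix.

\section{Preliminaries}\label{sec:prelim}
Fix agents $\Ag=\{1,\dots,n\}$ with $n\ge2$, and a family $\Gr$ of nonempty subsets of $\Ag$, called \emph{groups}, that contains all singletons.

\begin{defn}
The language $\LC$ is given by
\[\phi::=\top\mid p\mid\neg\phi\mid\phi\land\phi\mid\bD_B\phi\mid\bC\phi\qquad(B\in\Gr).\]
We write $\bK_i$ for $\bD_{\{i\}}$ and $\bE\phi$ for $\bigwedge_i\bK_i\phi$. A hat marks the dual of a modality. The \emph{depth} of a formula is the nesting depth of the operators $\bD_B$. A formula is \emph{local} if it contains no $\bC$. For a set $\Gamma$ of local formulas, $\La[\Gamma]$ consists of the formulas in which $\bC$ is applied only to members of $\Gamma$. We put $\LD=\La[\varnothing]$, and write $\LPC$ when $\Gamma$ is the set of propositional formulas.
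\end{defn}

A model $M$ has a set of worlds, a relation $R_i$ for each agent, and a valuation. The operator $\bD_B$ quantifies over the successors under $R_B=\bigcap_{i\in B}R_i$. The operator $\bC$ quantifies over the worlds \emph{reachable} in one or more steps along $\bigcup_iR_i$. The systems $\mathsf K$, $\mathsf D$, $\mathsf T$ and $\mathsf{S5}$ use arbitrary, serial, reflexive and equivalence relations $R_i$, respectively. Entailment $\vDash$ and equivalence $\equiv$ refer to pointed models of the system under discussion. Bisimulations respect every $R_B$ with $B\in\Gr$ \cite{Roe}, and they preserve $\LC$. A \emph{$p$-bisimulation} need not preserve the atom $p$.

We treat finite sets of atoms as tuples. Thus $\phi(P')$ is a substitution instance of $\phi(P)$, and $P=P'$ is a conjunction of biconditionals. The tuple $\ite{x}{P'}{P}$ has the entries $(x\land p')\lor(\neg x\land p)$.

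Up to equivalence, there are finitely many local formulas over $P$ of depth at most $k$. The conjunction of those true at a world is its \emph{$k$-type}, or canonical formula \cite{Mos}. The $0$-types are the \emph{minterms}. A $(k+1)$-type amounts to a minterm together with the set of $k$-types of the $R_B$-successors for each $B$.

Over $\mathsf{S5}$ we consider only connected models, in which $\bC\phi$ has the same value at all worlds. By distinguishing cases on the innermost occurrences of $\bC$, we can then write every formula as a Boolean combination of local formulas and formulas $\bC\gamma$ with $\gamma$ local. The \emph{$k$-profile} of $(M,s)$ consists of the $k$-type of $s$ and the set of $k$-types realized in $M$. So every formula has a \emph{radius}: a number $k\ge1$ such that its truth over $\mathsf{S5}$ depends only on the $k$-profile.

\section{Uniform Interpolation and Semantic Methods}\label{sec:methods}

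\subsection{Fragments, uniform interpolation, and forgetting}
From now on, every set of formulas is identified with its closure under equivalence.

\begin{defn}
A \emph{fragment} is a set $\Fr$ with $\LD\subseteq\Fr\subseteq\LC$ that is closed under Boolean connectives and under substitution of propositional formulas for atoms.

It has \emph{uniform interpolation} if, for each $\phi\in\Fr$ and each atom $p$, some $\psi\in\Fr$ over the atoms of $\phi$ other than $p$ has the same $p$-free consequences in $\LC$ as $\phi$. It is \emph{closed under forgetting} if there is always a $\psi\in\Fr$ over those atoms that holds exactly in the pointed models $p$-bisimilar to a model of $\phi$.
\end{defn}

Closure under forgetting implies uniform interpolation, because $p$-bisimulations preserve $p$-free formulas. Suppose that $\Fr$ has uniform interpolation and $\phi\in\Fr$. We write $\exists P\,\phi$ for the member of $\Fr$ obtained by removing the atoms of $P$ one at a time. We use only the following two properties of this formula.
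\begin{itemize}
\item[(Q1)] If a model, or a model bisimilar to it, satisfies $\phi$ after a change in the valuation of $P$, then it satisfies $\exists P\,\phi$.
\item[(Q2)] If $\phi\vDash\chi$ and $\chi\in\LC$ contains no atom of $P$, then $\exists P\,\phi\vDash\chi$.
\end{itemize}
We call $\phi$ the \emph{body} of $\exists P\,\phi$. Quantified atoms are always chosen fresh.

\subsection{Partial valuations}
A tuple $e=(z,P)$ describes a partial valuation of $P$ with domain $z$. A world is \emph{coloured} if $z$ is true there, and \emph{blank} if all atoms of $e$ are false there. The non-blank worlds form the \emph{support}. To \emph{erase} a world is to make it blank. The \emph{restriction} $N\res O$ erases all worlds outside $O$ and leaves the frame of $N$ unchanged.

\begin{lem}[The Extension Lemma]\label{lem:ext}
Over $\mathsf T$ or $\mathsf{S5}$, let $\Fr\supseteq\LPC$ be a fragment with uniform interpolation. For $\theta(P)\in\Fr$ put
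\[\ext(z,P)=\exists P'\,\bigl(\theta(P')\land\bC(z\to P'=P)\bigr).\]
\begin{enumerate}
\item $\theta\vDash\ext$, and $\ext$ is preserved when any set of worlds is erased.
\item Let $\Omega$ be a finite set of local formulas over $P$ of depth at most $k$. If $\theta\vDash\bigvee_{\sigma\in\Omega}\bC\neg\sigma$, then $\ext\vDash\bigvee_{\sigma\in\Omega}\bC\neg(\sigma\land\bE^kz)$.
\end{enumerate}
\end{lem}
\begin{proof}
Taking $P'=P$ in (Q1) gives $\theta\vDash\ext$. For fresh $z_1,P_1$, the body entails
\[\bC(z_1\to z\land P_1=P)\to\ext(z_1,P_1)\]
by (Q1). By (Q2), so does $\ext(z,P)$. This gives preservation under erasure. For item 2, the body makes $\sigma(P)$ and $\sigma(P')$ agree at every reachable world where $\bE^kz$ holds. Apply (Q2).
\end{proof}

\subsection{Detecting a relation}
\begin{defn}
A fragment \emph{detects} a group $B$ if it contains a formula $\nu(x,y)$ such that, for some $r$,
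\[\hC(x\land\hD_By)\ \vDash\ \nu(x,y)\ \vDash\ \hC(\hE^rx\land\hE^ry).\]
\end{defn}

It is well known that forgetting under a global assumption can produce reachability properties (see \cite[Example 3]{LW}). The next lemma shows that detection is enough for this.

\begin{lem}[The Detection Lemma]\label{lem:detect}
Let $\Fr\supseteq\LPC$ be a fragment with uniform interpolation.
\begin{enumerate}
\item Over $\mathsf T$, if $\Fr=\La[\Gamma]$ for a set $\Gamma$ of local formulas, then $\Fr$ detects no group.
\item Over $\mathsf{S5}$, $\Fr$ detects at most one singleton group.
\end{enumerate}
\end{lem}
\begin{proof}
Suppose otherwise. In item 1, let $\nu$ detect a group. In item 2, let $\nu$ be the disjunction of formulas detecting $\{i\}$ and $\{j\}$, where $i\ne j$. Fix a bound $r$ for $\nu$, and put
\[\psi(a,b,z)=\exists x\,\bigl(\bC(a\to x)\land\bC(b\to\neg x)\land\neg\nu(z\land x,\,z\land\neg x)\bigr).\]
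In both cases we may assume that $\psi$ applies $\bC$ only to local formulas. Let $k$ be its depth, and take an even $\ell>2k+2r$. Let the letters $\mathtt o,\mathtt c,\mathtt a,\mathtt b$ denote the valuations $\varnothing,\{z\},\{z,a\},\{z,b\}$, and consider
\[
W_1=\mathtt o^\ell\;\mathtt a\,\mathtt c^\ell\,\mathtt a\;\mathtt o^\ell\;\mathtt b\,\mathtt c^\ell\,\mathtt b\;\mathtt o^\ell,
\qquad
W_2=\mathtt o^\ell\;\mathtt a\,\mathtt c^\ell\,\mathtt b\;\mathtt o^\ell\;\mathtt b\,\mathtt c^\ell\,\mathtt a\;\mathtt o^\ell.
\]
The positions are the worlds, and the first position is the actual world. In item 1, every relation is the reflexive closure of the successor relation. In item 2, consecutive positions are joined alternately by $R_i$ and $R_j$, and the other relations are the identity.

The words differ by exchanging two letters whose positions have the same parity and the same surroundings up to distance $2k$. So the models realize the same $k$-types. All these types are reachable from each of the first $k+1$ positions, which carry $\mathtt o$. Hence the models agree on $\psi$.

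In $W_1$, make $x$ true exactly on the first segment of $z$-worlds. The two segments are more than $2r$ apart, so the body holds. By (Q1), $W_1\vDash\psi$. On the other hand, the body entails that no path of $\ell+1$ steps along the detected relations leads through $z$-worlds from a reachable $a$-world to a $b$-world. Indeed, some step would lead from $x$ to $\neg x$. This consequence is expressed by an $x$-free formula, which fails in $W_2$. By (Q2), $W_2\nvDash\psi$, a contradiction.
\end{proof}

\subsection{Folding trees}
To apply (Q1), we will transfer valuations from one tree to another while controlling the position of two worlds.

\begin{lem}[The Folding Lemma]\label{lem:fold}
Let $T$ and $N$ be rooted trees whose nodes have sorts, with $N$ countable. Suppose that the following holds for each sort, whenever a node of $T$ and a node of $N$ are reached from the roots by the same sequence of sorts: both have no child of that sort, or both have exactly one, or the first has infinitely many and the second at least three.

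Let $H\subseteq N$ be a union of at most two finite paths from the root, and let $\iota:H\to T$ be an embedding of rooted sorted trees. Then some map $g:T\to N$ preserves the root and the sorts, maps the children of every node onto the children of its image, and satisfies $g^{-1}(h)=\{\iota(h)\}$ for all $h\in H$.
\end{lem}

\section{Uniform Interpolation over $\mathsf K$, $\mathsf D$, and $\mathsf T$}\label{sec:KDT}
In this section $\Gr$ is arbitrary. A \emph{tree model} is a rooted tree whose edges are labelled by groups. Its relation $R_i$ consists of the downward edges whose label contains $i$, together with all loops in the case of $\mathsf T$.

The unravelling $M^\omega$ of $(M,s)$ has a copy of $s$ as its root. For each $B\in\Gr$ and $v\in R_B(w)$, each copy of $w$ has $\omega$ children with label $B$ that are copies of $v$. The unravelling is bisimilar to $(M,s)$ and is a model of the same system.

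\subsection{Arguments of uniform depth over $\mathsf K$ and $\mathsf D$}
Let $U_0$ be the set of propositional formulas, and let $U_{k+1}$ consist of the Boolean combinations of formulas $\bD_B\gamma$ with $\gamma\in U_k$. Since $\bC\gamma\equiv\bE\gamma\land\bC\bE\gamma$, we have $\LPC=\La[U_0]\subseteq\La[U_1]\subseteq\cdots$.

\begin{thm}\label{thm:KD}
Over $\mathsf K$ and over $\mathsf D$, every $\La[U_k]$ is closed under forgetting, and hence so is their union. Moreover, $\La[U_1]\ne\LPC$.
\end{thm}
\begin{proof}
Let $\phi\in\La[U_k]$ be over $P$, and put $Q=P\setminus\{p\}$. Let $u(w)$ be the \emph{$U_k$-type} of $w$, the conjunction of the $U_k$-formulas over $P$ true at $w$. Let $\Lambda(w)$ be the set of $U_k$-types reachable from $w$. Define \emph{enriched $m$-types} like $m$-types, but record $\Lambda(w)$ along with the minterm of each world $w$. They are expressible in $\La[U_k]$, and the enriched $d$-type determines $\phi$ for some $d$.

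Let $\psi$ be the disjunction of the enriched $(d+k)$-types over $Q$ of the models of $\phi$. It holds in every model $p$-bisimilar to a model of $\phi$. Conversely, let $(M',s')$ share such a type with a countable model $(M,s)$ of $\phi$. We define $p$ on $T=(M')^\omega$ so that $\phi$ holds.

Suppose that $t\in T$ and $w\in M$ have the same enriched $m$-type over $Q$, where $m>0$. Then the children of $t$ with label $B$ can be mapped onto $R_B(w)$ so as to preserve enriched $(m-1)$-types over $Q$, because each such type occurs infinitely often among them. The same is true of $U_m$-types and $U_{m-1}$-types.

Iterating the first observation gives a map $f$ from the nodes of depth at most $d+k$ to $M$, which sends the root to $s$. Give each of these nodes the value of $p$ at its image.

Now let $t$ have depth $d$. The same $U_k$-types over $Q$ are reachable from $t$ and from $f(t)$, and each occurs infinitely often below $t$. Assign to every proper descendant $v$ of $t$ a world $w_v$ that is reachable from $f(t)$ and has the same $U_k$-type over $Q$. Do this so that the types $u(w_v)$ exhaust $\Lambda(f(t))$. Iterating the second observation, define $p$ on the $k$th generation below $v$ so that $u(v)=u(w_v)$. These generations partition the nodes of depth greater than $d+k$, so no conflict arises.

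We now have $\Lambda(t)=\Lambda(f(t))$ at depth $d$, and $u(t)=u(f(t))$ at all depths up to $d$. Since $\Lambda(t)$ is the union of the sets $\{u(v)\}\cup\Lambda(v)$ over the successors $v$ of $t$, the first equality also holds at smaller depths. So the root has the enriched $d$-type of $s$ and satisfies $\phi$.

Finally, take the infinite binary tree in which every $R_i$ is the child relation and $p$ holds exactly at left children. It satisfies $\bC\hK_1p$. Making $p$ false at one deep left child falsifies this formula, but changes no formula $\bC\pi$ with $\pi$ propositional at any node. Hence $\bC\hK_1p\notin\LPC$.
\end{proof}

\subsection{The propositional restriction is optimal over $\mathsf T$}
\begin{thm}\label{thm:T}
Let $\Gamma$ be a set of local formulas that contains the propositional formulas and is closed under propositional substitution. Over $\mathsf T$, $\La[\Gamma]$ has uniform interpolation if and only if $\La[\Gamma]=\LPC$.
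\end{thm}
\begin{proof}
The positive direction is from \cite{FLD,WF}. It also follows by running the preceding proof with $k=0$ on trees with loops, where a node's own minterm belongs to $\Lambda$ on both sides.

Suppose that $\La[\Gamma]$ has uniform interpolation, and let $\gamma(P)\in\Gamma$ have depth $k_0$. Call a set $\Phi$ of minterms \emph{safe} if $\bC\bigvee\Phi\vDash\bC\gamma$. It suffices to show that the set of reachable minterms is safe in every model of $\bC\gamma$, since then $\bC\gamma\equiv\bigvee_{\Phi\text{ safe}}\bC\bigvee\Phi$. So assume that $(M,s)\vDash\bC\gamma$ and that its set $\Phi$ is unsafe. We will detect a group, contradicting Lemma~\ref{lem:detect}.

\textbf{Step 1: a reference model.} Form $\ext$ for $\theta=\bC\gamma$. It is built by connectives and operators $\bD_B$ from the atoms of $e=(z,P)$ and formulas $\bC\gamma_1,\dots,\bC\gamma_m$ over $e$, with $\gamma_l\in\Gamma$. Let $k\ge1$ bound its depth.

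Make $z$ true throughout $M^\omega$. For each minterm in $\Phi$ and each word of $k$ labels, choose a node with that minterm whose path from the root ends in that word. By reflexivity such nodes exist at all large depths. We choose their depths greater than $k$ and more than $k$ apart. Erase all other nodes. The resulting model $N_0$ satisfies $\ext$. Let $\gamma^*$ be the conjunction of those $\gamma_l$ for which $N_0\vDash\bC\gamma_l$. Then $\bC\gamma^*\in\La[\Gamma]$.

\textbf{Step 2: if $(N,t)\vDash\bC\gamma^*$ and all worlds within $k$ steps of $t$ are blank, then $(N,t)\vDash\ext$.} Take the disjoint union of $N_0$ and $N$, and add blank reflexive worlds $r_0,\dots,r_k$. Give each of them the edges that lead from the root of $N_0$ to its children. Also add the $R_1$-path $r_0,\dots,r_k,t$.

Each $r_h$ has the same $k$-type as the root of $N_0$ and satisfies the same formulas $\bC\gamma_l$. If these formulas are treated as atoms, $r_h$ still has the $(k-h)$-type of that root, since the edge to $r_{h+1}$ is matched by the loop. So $r_0\vDash\ext$. The body of $\ext$ is inherited by all reachable worlds, so $\ext\vDash\bC\,\ext$ by (Q2). Therefore $t\vDash\ext$.

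\textbf{Step 3: a minimal obstruction.} Since $\Phi$ is unsafe, $\gamma$ fails at a world of some model whose minterms lie in $\Phi$. Unravel from that world, keeping at each node only three children for each label and each $k_0$-type that occurs. This preserves $k_0$-types. Colour the nodes of depth at most $k_0$, and erase the others. Attach this tree at depth $k+1$ to a blank tree with three children of each label at every node, and call the result $N$.

By Lemma~\ref{lem:ext}(2), $N\nvDash\ext$. By Step 2, $N\nvDash\bC\gamma^*$. Let $O$ be a minimal subset of the finite support such that $N\res O\nvDash\bC\gamma^*$. A restriction to at most one world realizes only $k$-types realized in $N_0$. Indeed, each such type is either entirely blank or determined by a minterm in $\Phi$ and a word of at most $k$ labels. So $O$ contains distinct worlds $u,v$. Let $v$ be at least as deep as $u$, and let $B$ label the edge into $v$.

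\textbf{Step 4: detection.} Put
\[\nu(x,y)=\exists e,e',e''\,\bigl(\neg\bC\gamma^*(e)\land\bC\gamma^*(e')\land\bC\gamma^*(e'')\land\bC(\neg x\to e'=e)\land\bC(\neg y\to e''=e)\bigr).\]
In a model of the body, a reachable world that falsifies $\gamma^*(e)$ has both an $x$-world and a $y$-world within $k$ steps. By (Q2), $\nu\vDash\hC(\hE^kx\land\hE^ky)$.

Conversely, let $(M',s')$ have a reachable $x$-world $a$ with an $R_B$-successor $b$ that satisfies $y$. Add a blank top to $N$, again with at least three children of each label, so that the path to the old root carries the labels of a path from $s'$ to $a$. This creates no new $k$-types in any restriction. Let $H$ be the union of the paths to $u$ and $v$. Map its initial part along the path from $s'$ to $a$, map $v$ to $b$, and map all its other nodes to $a$. By reflexivity this respects labels. So $H$ embeds in $(M')^\omega$, with every node sent to a copy of its image.

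Lemma~\ref{lem:fold}, with incoming labels as sorts, gives a bisimulation of frames $g:(M')^\omega\to N$. Let $e,e',e''$ be the pullbacks of the restrictions to $O$, $O\setminus\{u\}$ and $O\setminus\{v\}$. Then $e'$ differs from $e$ only at a copy of $a$, and $e''$ differs from $e$ only at a copy of $b$. So the body holds, and $(M',s')\vDash\nu$ by (Q1). Thus $B$ is detected.
\end{proof}

\section{Uniform Interpolation over $\mathsf{S5}$}\label{sec:S5}

\subsection{All groups and at least three agents}
We first explain why the family $\Gr$ has to be restricted.

\begin{prop}\label{prop:three}
If $n\ge3$ and $\Gr$ contains all nonempty sets of agents, no fragment has uniform interpolation over $\mathsf{S5}$.
\end{prop}
\begin{proof}
Suppose that $\psi\in\LC$ is a uniform interpolant, omitting $x$, of
\[\phi=\bK_3\Bigl((a\to x)\land(b\to\neg x)\land\bigl(z\land x\to\bD_{\{1,3\}}(z\to x)\land\bD_{\{2,3\}}(z\to x)\bigr)\Bigr).\]
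Take the $\mathsf{S5}$-models $W_1,W_2$ of Lemma~\ref{lem:detect} for agents $1,2$, but make $R_3$ universal. On these models each $\bD_B$ acts as $\bK_1$, $\bK_2$, $\bC$ or the identity. So they agree on $\psi$ when $\ell$ is large.

The same choice of $x$ as before makes $\phi$ true in $W_1$, so $W_1\vDash\psi$. But $\phi$ entails that the actual $R_3$-class contains no path of $\ell+1$ steps along $R_{\{1,3\}}\cup R_{\{2,3\}}$ that leads through $z$-worlds from $a$ to $b$. Hence $W_2\nvDash\psi$, a contradiction.
\end{proof}

Both $\phi$ and the consequence just used are local. So the proof refutes the $\mathsf{S5}$ theorems of \cite[Sections 5.3 and 6.2]{WF} for $n\ge3$.

\subsection{The classification}
For the rest of this section, $\Gr$ consists of the singletons and possibly $\Ag$. A \emph{chain} is a subset $\Ch\subseteq\Gr$ that contains at most one singleton. Let $\La_\Ch=\La[\Gamma]$, where $\Gamma$ is the set of local formulas that use only the operators $\bD_B$ with $B\in\Ch$. In particular, $\La_\varnothing=\LPC$.

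\begin{thm}\label{thm:main}
Let $n\ge2$, and let $\Gr$ consist of the singletons and possibly $\Ag$. For a fragment $\Fr$ over $\mathsf{S5}$, the following are equivalent:
\begin{enumerate}
\item $\Fr$ has uniform interpolation;
\item $\Fr$ is closed under forgetting;
\item $\Fr=\LD$, or $\Fr=\La_\Ch$ for a chain $\Ch$.
\end{enumerate}
These fragments are pairwise distinct. There are $2n+3$ of them if $\Ag\in\Gr$, and $n+2$ otherwise.
\end{thm}

The proof occupies the following subsections.

\subsection{Tree models and blocks}
We use the standard technique of pseudo-models and unravelling (see \cite{FHMV,MLS}). A \emph{pseudo-model} is a connected structure with an equivalence relation $R_B$ for each $B\in\Gr$. If $\Ag\in\Gr$, we require only that $R_\Ag\subseteq R_i$ for all $i$. A \emph{cell} is an $R_\Ag$-class if $\Ag\in\Gr$, and a single world otherwise. The word \emph{class} is reserved for the $R_i$-classes, also called $i$-classes.

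The \emph{graph} of a pseudo-model has nodes of the sorts world, cell and $i$-class. It joins each world to its cell, and each cell to its $n$ classes. In this section, a \emph{tree model} is a pseudo-model whose graph is a tree. Its cells are the equivalence classes of $\bigcap_iR_i$, so it is a model. It is \emph{thick} if each class has at least four cells and, when $\Ag\in\Gr$, each cell has at least four worlds. The \emph{distance} between two worlds is the number of classes on the path between them. The $k$-type of $w$ depends only on the ball $\Ball_k(w)$.

For $\kappa\in\{4,\omega\}$, the graph of the unravelling $M^\kappa$ of $(M,s)$ is grown as follows.
\begin{itemize}
\item The root is a copy of $s$. Its only child is a copy of the cell of $s$.
\item A copy of a cell $c$ has as children $\kappa$ copies of each world of $c$. (If $\Ag\notin\Gr$, it has just one world in all.) It also has as a child one copy of the $i$-class of $c$, for each $i$ such that its parent is not an $i$-class.
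\item A copy of a class has as children $\kappa$ copies of each cell of that class.
\end{itemize}

The \emph{full type} of a class is the family of the sets of minterms that occur in its individual cells. A chain $\Ch$ determines \emph{blocks} and \emph{block types}:
\[
\begin{array}{l|llll}
\Ch&\varnothing&\{\Ag\}&\{\{i\}\}&\{\{i\},\Ag\}\\\hline
\text{block}&\text{world}&\text{cell}&i\text{-class}&i\text{-class}\\
\text{block type}&\text{minterm}&\text{set of minterms}&\text{set of minterms}&\text{full type}
\end{array}
\]
Each block type is described by a local formula of depth at most two that uses only the groups in $\Ch$. Let $\Lambda(M)$ be the set of block types realized in $M$.

\begin{lem}\label{lem:basic}\leavevmode
\begin{enumerate}
\item Every $k$-profile of a model is the $k$-profile of a finite pseudo-model.
\item $M^\kappa$ is a thick tree model bisimilar to $M$. Below each of its cells, every node of $M$ has copies at arbitrarily large depth. If $M$ is finite, the balls of $M^4$ are finite.
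\item A formula belongs to $\La_\Ch$ if and only if, for some $k$, its truth in $(M,s)$ depends only on the $k$-type of $s$ and on $\Lambda(M)$.
\item Suppose that the support of a thick tree model is one world, one cell or one $i$-class. Then the set of realized $k$-types depends only on, respectively, the minterm, the set of minterms or the full type of the support over $e$.
\end{enumerate}
\end{lem}

By items 1 and 2, entailments can be checked on finite pseudo-models or on their unravellings. We do so without further comment.

Given a finite pseudo-model $M$, call a node of a rooted tree model \emph{remote} if the agents of the classes strictly above it, read from the root, contain $(1\,2\cdots n)^{|M|}$ as a subsequence. A thick tree has remote cells at arbitrarily large depth.

\begin{lem}[The Placement Lemma]\label{lem:place}
Let $(M,s)$ be a finite pseudo-model and $N$ a countable thick rooted tree model. There is a depth-preserving map $g:M^\omega\to N$ that is a bisimulation of frames.

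Moreover, let $u,v$ be worlds of $N$ joined by a path of remote nodes, and let $a,b$ be worlds of $M$. Assume one of the following:
\begin{enumerate}
\item $u=v$ and $a=b$;
\item $u\ne v$, $\Ag\in\Gr$ and $aR_\Ag b$;
\item the path from $u$ to $v$ contains a $j$-class, and $aR_jb$.
\end{enumerate}
Then $g$ can be chosen so that $u$ and $v$ have unique preimages, which are copies of $a$ and $b$, respectively.
\end{lem}

\subsection{Closure under forgetting}
\begin{lem}\label{lem:positive}
The fragments $\LD$ and $\La_\Ch$, for every chain $\Ch$, are closed under forgetting.
\end{lem}
\begin{proof}
Let $\phi(P)\in\La_\Ch$, take $k$ as in Lemma~\ref{lem:basic}(3), and put $Q=P\setminus\{p\}$. For each model of $\phi$, describe the $(k+2)$-type of its actual world and its set of block types, both over $Q$. Let $\psi\in\La_\Ch$ be the disjunction of these finitely many descriptions. It holds in every model $p$-bisimilar to a model of $\phi$. Conversely, let $(M',s')$ share its description with a finite $(M,s)\vDash\phi$. We define $p$ on $T=(M')^\omega$, whose root we call $t$.

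Say that two cells are \emph{$m$-matched}, for $m\ge1$, if they contain worlds with the same $m$-type over $Q$. They then have the same $Q$-minterms. Moreover, any two of their worlds with the same $Q$-minterm have the same $m$-type over $Q$, because the worlds of a cell have the same successors. So a cell of $T$ can be mapped onto any $m$-matched cell of $M$, preserving $m$-types over $Q$.

We construct $f:\Ball_{k+1}(t)\to M$ so that a cell at distance $d$ is mapped in this way onto a $(k+2-d)$-matched cell. Start with the cell of $t$, and put $f(t)=s$. Suppose that a cell $c$ at distance $d\le k$ has been mapped, and let $Z$ be an $i$-class that is a child of $c$. Then $Z$ and the $i$-class $Z'$ of $f(c)$ realize the same $(k+1-d)$-types over $Q$. Thus every child of $Z$ is $(k+1-d)$-matched with a cell of $Z'$, and every cell of $Z'$ is matched with infinitely many children of $Z$. Map the children of $Z$ onto the cells of $Z'$ accordingly.

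On each block that meets $\Ball_k(t)$, copy $p$ from $M$ along $f$. These blocks are mapped onto blocks, with cells onto cells, so their types over $P$ belong to $\Lambda(M)$. By induction on $j$, a world at distance at most $k-j$ from $t$ now has the same $j$-type over $P$ as its image. In particular, $t$ has the $k$-type of $s$.

The type over $Q$ of any other block is the projection of some member of $\Lambda(M)$. The block can be given any such member as its type, because of the infinite multiplicities in $T$. Distinct blocks are disjoint, so these choices are independent. Each type over $Q$ occurs in infinitely many blocks outside $\Ball_{k+1}(t)$, so we can use every member of $\Lambda(M)$. Then $\Lambda(T)=\Lambda(M)$, and $(T,t)\vDash\phi$.

For $\LD$, omit the block types from $\psi$ and skip the last paragraph.
\end{proof}

\subsection{The least fragments}
From now on, $\Fr\ne\LD$ is a fragment with uniform interpolation.

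\begin{lem}\label{lem:least}
$\LPC\subseteq\Fr$.
\end{lem}
\begin{proof}
Let $\theta(P)\in\Fr\setminus\LD$ have radius $k$, and let $\Omega$ be the set of all satisfiable $k$-types. Some $k$-type $\tau$ is consistent with both $\theta$ and $\neg\theta$. Negating $\theta$ if necessary, assume that it fails in all models with profile $(\tau,\Omega)$. It suffices to prove
\[\hC x\ \equiv\ \exists P,P'\,\bigl(\theta(P)\land\neg\theta(\ite{x}{P'}{P})\bigr).\]
The right side entails the left by (Q2).

Conversely, let a finite $M'$ have an $x$-world $a$. Choose a finite $M\vDash\theta\land\tau$, and a finite $M_\sigma$ realizing $\sigma$ for each $\sigma\in\Omega$. Form the product of the frames of $M$ and all the $M_\sigma$, with componentwise relations. By reflexivity it is connected, and its projections are bisimulations of frames. Let $N$ be its unravelling with $\kappa=4$ from a world over the actual world of $M$. Give $N$ the valuation of $M$.

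Below a cell that is remote for $M'$, choose disjoint balls of radius $k$, one for each $\sigma$, all disjoint from the $k$-ball of the root. Choose the ball for $\sigma$ so that its centre has type $\sigma$ under the valuation of $M_\sigma$. Change the valuation on each ball to that of $M_\sigma$, one world at a time. After finitely many changes the profile is $(\tau,\Omega)$. So one change, at a remote world $u$, turns $\theta$ from true to false.

By Lemma~\ref{lem:place}(1), the valuations before and after this change pull back to valuations $P,P'$ on $(M')^\omega$ that differ only at a copy of $a$. They satisfy the body, and (Q1) applies.
\end{proof}

Now define
\[\Ch=\{B\in\Gr:\ \bC(x\to\bD_Bx)\in\Fr\}.\]
Call a local formula $\alpha$ \emph{observable} if $\hC(x\land\alpha)\in\Fr$ for a fresh atom $x$.

\begin{lem}\label{lem:observe}
The observable formulas include the propositional ones. They are closed under Boolean connectives, propositional substitution, and $\bD_B$ for $B\in\Ch$. Consequently, $\Ch$ is a chain and $\La_\Ch\subseteq\Fr$.
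\end{lem}
\begin{proof}
Propositional formulas are observable by Lemma~\ref{lem:least}. Closure under disjunction and substitution is immediate. By (Q1) and (Q2),
\begin{align*}
\hC(x\land\neg\alpha)&\equiv\exists y\,\bigl(\hC(x\land y)\land\neg\hC(y\land\alpha)\bigr),\\
\hC(x\land\bD_B\alpha)&\equiv\exists y\,\bigl(\hC(x\land y)\land\bC(y\to\bD_By)\land\neg\hC(y\land\neg\alpha)\bigr).
\end{align*}
The witnesses for $y$ are $\neg\alpha$ and $\bD_B\alpha$. Hence $\Fr$ detects every member of $\Ch$, and $\Ch$ is a chain by Lemma~\ref{lem:detect}. Finally, $\bC\alpha\in\Fr$ for every observable $\alpha$. Every member of $\La_\Ch$ is a Boolean combination of such formulas and local formulas.
\end{proof}

\subsection{Obstructions}
It remains to prove $\Fr\subseteq\La_\Ch$. Fix $\theta(P)\in\Fr$ with radius $k_0\ge2$, and a finite $(M,s)\vDash\theta$. Let $\tau$ be the $k_0$-type of $s$, and put $\Lambda=\Lambda(M)$. Form $\ext(e)$ for
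\[\theta_1=\theta\land\tau\land\bC\bigvee\Lambda\ \in\Fr,\]
and let $k$ be a radius of $\ext$.

A \emph{pattern} is a countable thick tree model over $e$ with finite support. Let $\Sigma(N)$ be the set of $k$-types realized in a pattern $N$. Colour all of $M^4$, and restrict it to a ball that contains a block of each type in $\Lambda$. This gives a rooted pattern $N_1\vDash\ext$.

Among the rooted patterns that satisfy $\ext$ and realize all of $\Sigma(N_1)$, choose $N_0$ with $\Sigma_0=\Sigma(N_0)$ maximal. Take $r>k$ such that every member of $\Sigma_0$ occurs within distance $r-k$ of the root. Let $\rho(e)$ be the $r$-type of the root, and put
\[\eta(e)=\rho(e)\land\ext(e)\ \in\Fr.\]
A pattern $N$ is \emph{good} if $\Sigma(N)\subseteq\Sigma_0$, and \emph{bad} otherwise. An \emph{obstruction} is a bad pattern whose restrictions to proper subsets of its support are all good. Every bad pattern has a restriction that is an obstruction.

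We can attach any pattern $N$ to $N_0$. In each of the two, choose a ball that contains the support, and in $N_0$ also the root. Then choose in each a cell at distance greater than $2r$ from that ball, and merge the $1$-classes of the two cells. The result $N_0\oplus N$ is a pattern. Its root still satisfies $\rho$. No world changes its $k$-type, since every affected $k$-ball is blank before and after the merger. The cell of $N_0$ can be chosen remote.

\begin{lem}\label{lem:good}\leavevmode
\begin{enumerate}
\item $\eta\equiv\rho\land\bC\bigvee\Sigma_0$. In particular, $N$ is good if and only if $N_0\oplus N\vDash\eta$.
\item Every restriction of a good pattern is good.
\item Let a thick tree model with finite balls satisfy $\rho(e)\land\neg\eta(e)$. Then $e\res O$ is an obstruction with support $O$, for some subset $O$ of a ball of radius $k$. If the model also satisfies $\eta(e')$, then $e'$ differs from $e$ somewhere on $O$.
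\end{enumerate}
\end{lem}
\begin{proof}
(1) A model of $\rho$ realizes all of $\Sigma_0$. If it realizes no other $k$-type, it has the $k$-profile of $N_0$ and satisfies $\ext$. Suppose that a finite model of $\eta$ realizes another type. Unravel it with $\kappa=4$, and restrict it to a sufficiently large ball around the root. The resulting pattern satisfies $\ext$ by Lemma~\ref{lem:ext} and realizes a proper superset of $\Sigma_0$. This contradicts maximality.

(2) Erasing worlds of $N$ in $N_0\oplus N$ preserves both $\rho$ and $\ext$. Apply item 1.

(3) By item 1, some world $w$ has a type outside $\Sigma_0$. So $e\res\Ball_k(w)$ is bad, and it restricts to an obstruction with some support $O$. Restrict $e'$ to a ball that contains $O$ and the $r$-ball of the root. This pattern satisfies $\eta$, so it is good. By item 2, $e'\res O$ is good. Hence it differs from $e\res O$.
\end{proof}

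\begin{lem}[The Obstruction Lemma]\label{lem:block}
The support of every obstruction is contained in one block.
\end{lem}
\begin{proof}
Let $J$ be the set of agents $j$ such that, in some obstruction, a $j$-class lies on the path between two worlds of the support. Put
\[\nu(x,y)=\exists e,e',e''\,\bigl(\rho(e)\land\neg\eta(e)\land\eta(e')\land\eta(e'')\land\bC(\neg x\to e'=e)\land\bC(\neg y\to e''=e)\bigr).\]
Lemma~\ref{lem:good}(3) gives the following fact.
\begin{quote}
$(*)$ If a finite $M'$ satisfies the body, then $(M')^4$ restricts to an obstruction whose support lies in a ball of radius $k$ and contains an $x$-world and a $y$-world.
\end{quote}
By (Q2), $\nu\vDash\hC(\hE^kx\land\hE^ky)$.

Let $j\in J$, as witnessed by worlds $u,v$ of an obstruction $N$. We claim that $\hC(x\land\hK_jy)\vDash\nu$. Let a finite $M'$ have an $x$-world $a$ and a $y$-world $b$ with $aR_jb$. Form $N_0\oplus N$ at a cell that is remote for $M'$. Let $e$ be its valuation, and obtain $e'$ by erasing $u$ and $e''$ by erasing $v$. Then $\rho(e)\land\neg\eta(e)\land\eta(e')\land\eta(e'')$ holds. Pull these valuations back to $(M')^\omega$ by Lemma~\ref{lem:place}(3). The differences from $e$ now occur only at a copy of $a$ and a copy of $b$, respectively. So the body holds, and (Q1) proves the claim.

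Thus $\Fr$ detects $\{j\}$ for every $j\in J$. By Lemma~\ref{lem:detect}, there are two cases.
\begin{itemize}
\item $J=\{i\}$. Consecutive classes on a path belong to different agents, so the support of each obstruction lies in one $i$-class. By $(*)$ and (Q2), $\nu\vDash\hC(x\land\hK_iy)$. Together with the claim, this gives $\neg\nu(x,\neg x)\equiv\bC(x\to\bK_ix)$. Hence $\{i\}\in\Ch$, and the blocks are the $i$-classes.
\item $J=\varnothing$. The support of each obstruction lies in one cell. If every support is a single world, we are done. Otherwise $\Ag\in\Gr$, and the proof of the claim, with Lemma~\ref{lem:place}(2), gives $\hC(x\land\hD_\Ag y)\vDash\nu$. The converse follows from $(*)$ and (Q2). Hence $\Ag\in\Ch$, and each cell lies in one block.\qedhere
\end{itemize}
\end{proof}

A further argument is needed to rule out fragments that see some, but not all, of the cell structure inside a class. It uses a fooling set, as in communication complexity \cite{KN}.

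\begin{lem}\label{lem:type}
If the support of a pattern is one coloured block, then the block type over $P$ determines whether the pattern is good.
\end{lem}
\begin{proof}
This follows from Lemma~\ref{lem:basic}(4), unless $\Ag\in\Gr$ and $\Ch=\{\{i\}\}$. In that case, goodness is determined by the full type. Suppose that a good full type and a bad full type have the same union $\Phi$. We will derive the contradiction $\Ag\in\Ch$. Let $\beta(P)$ be a local formula saying that the full type of the current $i$-class is bad.

\textbf{Step 1: $\beta$ is observable.} We claim that $\hC(x\land\beta)$ is equivalent to
\[\exists e,e',y\,\Bigl(\rho(e)\land\neg\eta(e)\land\eta(e')\land\bC(\neg y\to e'=e)\land\bC\bigl(y\to\bK_iy\land\hK_ix\land e=(\top,P)\bigr)\Bigr).\]
The body belongs to $\Fr$, since $\La_\Ch\subseteq\Fr$.

In the unravelling of a finite model of the body, Lemma~\ref{lem:good}(3) gives an obstruction $e\res O$ that contains a $y$-world. By Lemma~\ref{lem:block}, $O$ lies in an $i$-class $Z$. Then $Z$ contains an $x$-world, and $e=(\top,P)$ throughout $Z$. The pattern $e\res Z$ is bad by Lemma~\ref{lem:good}(2). So $\hC(x\land\beta)$ holds, and (Q2) gives one direction.

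Conversely, let $x\land\beta$ hold at a world $a$ of a finite $M'$. By Lemma~\ref{lem:place}, the valuation of $N_0$ pulls back to a valuation $e'$ on $(M')^\omega$. It satisfies $\eta$ and is blank outside some ball around the root. Choose a copy $Z$ of the $i$-class of $a$ at distance greater than $2r$ from that ball. Let $y$ hold exactly on $Z$. Put $e=(\top,P)$ on $Z$ and $e=e'$ elsewhere. Then $\rho(e)$ holds. By Lemma~\ref{lem:basic}(4), $e$ realizes a type outside $\Sigma_0$ within distance $k$ of $Z$. So the body holds, and (Q1) applies.

\textbf{Step 2: a fooling pair.} Let $\alpha$ be whichever of $\beta$ and $\neg\beta$ fails for the family of all nonempty subsets of $\Phi$. Choose a maximal full type $\mathcal T$ with union $\Phi$ for which $\alpha$ holds. There are nonempty $X,Y,X',Y'\subseteq\Phi$ such that
\[X\cup Y\in\mathcal T,\qquad X'\cup Y'\in\mathcal T,\qquad X\cup Y'\notin\mathcal T.\]
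Suppose not. Taking $Y=X$ and $X'=Y'$ shows that $\mathcal T$ is closed under unions, so $\Phi\in\mathcal T$. Taking $Y=X'=\Phi$ and $Y'=X$ then shows that $\mathcal T$ contains every nonempty subset of $\Phi$. This contradicts the choice of $\alpha$.

\textbf{Step 3: defining the cells.} Let $m$ exceed the number of families of sets of minterms over $P$. We claim that
\[\hC(x\land\hD_\Ag\neg x)\ \equiv\ \exists P_1,\dots,P_m\ \hC\Bigl(\bigwedge_l\alpha(P_l)\land\bigwedge_{l>h}\neg\alpha(\ite{x}{P_l}{P_h})\Bigr).\]
The body belongs to $\Fr$ by Step 1 and Lemma~\ref{lem:observe}.

Suppose that the body holds and that $x$ is a union of cells. In the $i$-class of a witnessing world, consider for each $l$ the family of the sets of $P_l$-minterms of the cells inside $x$. Two indices $l>h$ give the same family. The class then has the same full type under $\ite{x}{P_l}{P_h}$ as under $P_h$, which is impossible. By (Q2), the right side entails the left.

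Conversely, suppose that a cell of $M'$ meets both $x$ and $\neg x$. Some $i$-class of $(M')^\omega$ has cells $c_1,\dots,c_m$, each with infinitely many worlds inside $x$ and infinitely many outside. On the other cells of this class, let all the $P_l$ agree and realize exactly the family $\mathcal T$. On $c_j$, let $P_l$ realize exactly the following sets of minterms:
\[
\begin{cases}
X\text{ inside }x\text{ and }Y\text{ outside},&\text{if }j\le l;\\
X'\text{ inside }x\text{ and }Y'\text{ outside},&\text{if }j>l.
\end{cases}
\]
Each $P_l$ gives the full type $\mathcal T$. For $l>h$, the full type under $\ite{x}{P_l}{P_h}$ includes $\mathcal T$, has union $\Phi$, and contains $X\cup Y'$ because of the cell $c_l$. So $\alpha$ fails for it, by maximality. The body holds, and (Q1) proves the claim.

Negating the claim gives $\bC(x\to\bD_\Ag x)\in\Fr$, that is, $\Ag\in\Ch$.
\end{proof}

\subsection{Proof of the classification}
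\begin{proof}[Proof of Theorem~\ref{thm:main}]
Item 3 implies item 2 by Lemma~\ref{lem:positive}, and item 2 implies item 1. Assume item 1 and $\Fr\ne\LD$. By Lemma~\ref{lem:observe}, $\La_\Ch\subseteq\Fr$. We show that the formula $\theta$ of the preceding subsection belongs to $\La_\Ch$.

The pattern $N_1$ is good and contains a coloured block of every type in $\Lambda$. By Lemmas~\ref{lem:good}(2) and~\ref{lem:type}, every pattern supported on one coloured block with type in $\Lambda$ is good. It follows that every pattern whose support is a union of such blocks is good. Otherwise it would restrict to an obstruction, which by Lemma~\ref{lem:block} is a restriction of one of these good single-block patterns.

Let $\Omega$ be the set of $k_0$-types over $P$ that are realized in models of $\bC\bigvee\Lambda$. For each $\sigma\in\Omega$, unravel a finite such model with $\kappa=4$, and choose a world $w$ of type $\sigma$. Colour the blocks that meet $\Ball_{k_0}(w)$, and erase the rest. This gives a good pattern in which $w\vDash\sigma\land\bE^{k_0}z$. Attaching all these patterns to $N_0$ gives a model of
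\[\ext\land\bigwedge_{\sigma\in\Omega}\hC(\sigma\land\bE^{k_0}z).\]
By Lemma~\ref{lem:ext}(2), $\theta_1\land\bigwedge_{\sigma\in\Omega}\hC\sigma$ is satisfiable. Thus $\theta$ has a model with $k_0$-profile $(\tau,\Omega)$.

The set $\Omega$ depends only on $\Lambda$ and $k_0$. If a model of $\neg\theta$ had the same $\tau$ and $\Lambda$, the same argument would give a model of $\neg\theta$ with profile $(\tau,\Omega)$. This is impossible, since $k_0$ is a radius of $\theta$. The finite model $(M,s)$ of $\theta$ was arbitrary, so Lemma~\ref{lem:basic}(1) and (3) give $\theta\in\La_\Ch$.

It remains to distinguish the fragments. Clearly $\bC x\notin\LD$. We show that $\bC(x\to\bD_Bx)\notin\La_\Ch$ whenever $\Ch$ is a chain and $B\in\Gr\setminus\Ch$. Choose $i$ such that $B\ne\{i\}$ and $\Ch\subseteq\{\{i\},\Ag\}$. Let $M'$ have one $x$-world and one $\neg x$-world, with $R_i$ universal and all other relations the identity. Then $(M')^4\vDash\bC(x\to\bD_Bx)$. If $B$ is a singleton, flip $x$ on one distant cell. If $B=\Ag$, flip $x$ at one distant world. In either case the formula becomes false, while the block types and any prescribed finite-depth type of the root are unchanged. Apply Lemma~\ref{lem:basic}(3).

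Finally, there are $2(n+1)$ chains if $\Ag\in\Gr$, and $n+1$ otherwise.
\end{proof}

\section{Conclusion}\label{sec:concl}
Table~\ref{tab} summarizes the results. Over $\mathsf{S5}$, in the languages of Theorem~\ref{thm:main}, propositional common knowledge is the least nontrivial use of $\bC$ compatible with uniform interpolation. It can be extended to the knowledge of one agent, but not to the knowledge of two.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\hline
System&Groups&Allowed under $\bC$&Optimality\\\hline
$\mathsf K,\mathsf D$&any&uniform modal depth&not claimed\\
$\mathsf T$&any&propositional formulas&optimal among the $\La[\Gamma]$\\
$\mathsf{S5}$&singletons&one fixed $\bK_i$&exactly $n+2$ fragments\\
$\mathsf{S5}$&singletons and $\Ag$&one fixed $\bK_i$, and $\bD_\Ag$&exactly $2n+3$ fragments\\
$\mathsf{S5}$&all, $n\ge3$&---&no fragment\\\hline
\end{tabular}
\caption{Uniform interpolation with common knowledge for $n\ge2$ agents. Here $\Gamma$ ranges over the sets of local formulas in Theorem~\ref{thm:T}.}\label{tab}
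\end{table}

Several questions remain. Theorem~\ref{thm:T} does not cover nested common knowledge or fragments other than the $\La[\Gamma]$. We have not classified the fragments over $\mathsf K$ and $\mathsf D$, and we have not treated $\mathsf{K45}$ or $\mathsf{KD45}$. One could also weaken uniform interpolation by testing only the consequences that lie in the fragment. Our classification applies (Q2) to consequences outside the fragment, so it does not settle that variant.

\appendix
\section{The deferred proofs}

\begin{proof}[Proof of Lemma~\ref{lem:fold}]
Define $g$ level by level, putting $g(\iota(h))=h$ and sending nodes outside $\iota(H)$ to nodes outside $H$. Suppose that $g(t)$ is defined, and fix a sort. If $t$ has infinitely many children of that sort, then $g(t)$ has at least three, of which at most two lie in $H$. Map the children outside $\iota(H)$ onto the children outside $H$.

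If both nodes have exactly one child of that sort, map one to the other. This is consistent with the requirement. Indeed, if the child $h$ of $g(t)$ lies in $H$, then $g(t)\in H$ and $t=\iota(g(t))$, so the child of $t$ is $\iota(h)$. Conversely, if the child of $t$ is $\iota(h)$, then $h$ is the child of $g(t)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(1) Identify worlds with the same $k$-type. Relate two types by $R_B$ if they agree on all local formulas $\bD_{B'}\chi$ of depth at most $k$ with $B'\subseteq B$. These are equivalence relations with the required inclusions. They contain the images of the original relations, so the quotient is connected. If $w\vDash\bD_B\chi$ and the types of $w$ and $v$ are related by $R_B$, then $v\vDash\bD_B\chi$, and hence $v\vDash\chi$. The usual induction now shows that $k$-types are preserved.

(2) Sending copies to originals maps each cell onto a cell and each class onto a class, so it is a bisimulation. Thickness and finiteness of balls are immediate. Any path of $M$ can be followed downwards from a copy of its first cell. If the next step uses the agent of the parent class, first use another agent to reach a new copy of the same cell. This is possible because $n\ge2$, and such detours can be repeated at will.

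(3) The set $\Lambda(M)$ determines every $\bC\gamma$ in which $\gamma$ is local and uses only the groups in $\Ch$. Replacing these subformulas by their values leaves a local formula. Conversely, a $k$-type $\tau$ and a set $\Lambda$ are described by $\tau\land\bC\bigvee\Lambda\land\bigwedge_{\lambda\in\Lambda}\hC\lambda$, which belongs to $\La_\Ch$.

(4) Root the graphs of two such models at their supports. Label each node with its sort and, for a world or a cell, with the set of minterms that occur in it. Relate two nodes if their paths from the roots have the same labels. By the hypothesis and by thickness, related nodes have children with the same labels. Their parents are related as well. On worlds, this gives a bisimulation that is total in both directions.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:place}]
The graphs of $M^\omega$ and $N$ satisfy the hypothesis of Lemma~\ref{lem:fold}. A map provided by that lemma preserves depth and maps cells onto cells and classes onto classes. So it is a bisimulation of frames. Taking $H$ to be the root proves the first assertion.

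For the second, let $H$ be the union of the paths from the root to $u$ and $v$. We assign a world $m(h)$ of $M$ to each $h\in H$. On the path from $u$ to $v$, start with $a$ and switch to $b$. In case 2 the switch occurs at $v$, and in case 3 it occurs just after a $j$-class. The topmost node of this path is remote. Hence, on the path from the root down to that node, we can go from $s$ to the value already assigned, changing the value only when leaving an $i$-class and only to an $R_i$-related world.

Send each $h$ to the node of the same sort in the graph of $M$ that contains, or is, $m(h)$. This is a graph homomorphism. Because of the infinite multiplicities, it lifts from the root downwards to an embedding of $H$ in $M^\omega$. The embedding sends $u$ to a copy of $a$ and $v$ to a copy of $b$. Apply Lemma~\ref{lem:fold}.
\end{proof}

\end{document}
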